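# RELATIVE FREQUENCIES IN MULTITYPE GALTON–WATSON AND BELLMAN–HARRIS PROCESSES: NORMAL APPROXIMATION OVER LONG TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakovlev and Yanev proved that the relative frequencies of types in a branching process with $N$ ancestors are asymptotically normal when the time $t$ is fixed. We bound the error of their approximation over all convex sets, simultaneously for all $N$ and all $t$ beyond a fixed $t_0$. The bound holds for Galton–Watson processes and for Bellman–Harris processes with bounded, ultimately nonincreasing life-span densities. Offspring variances must be finite and the ancestor's type must be able to recur. The process may be reducible, periodic and of any criticality.

In discrete time the approximation is valid if and only if $NQ(t)\to\infty$, where $Q(t)$ is the survival probability of the ancestor's communicating class. With third moments the error is $O((NQ(t))^{-1/2})$, and this order cannot be improved in general. The criterion and the bound also hold in continuous time if that class satisfies the usual Malthusian assumption and, when critical, is nonsingular with life-spans of finite variance.

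*AMS subject classifications.* Primary 60J80, 60F05; secondary 60J85, 62P10.

*Key words and phrases.* Reducible branching processes, relative frequencies, Berry–Esseen bound, cell proliferation.

## 1. Introduction

This paper concerns the proportions of the different types in a branching population with many ancestors. We ask for how long, and how accurately, these proportions follow a normal law. In view of the applications, individuals are called cells.

For one ancestor and $t\to\infty$, the convergence of such proportions was studied by Jagers [11] and Mode [12]. Yakovlev and Yanev [14, Theorem 1] fixed $t$, let the number $N$ of ancestors grow, and proved joint asymptotic normality under finite variances. They posed the problem of letting $N$ and $t$ grow together, and expected the answer to depend on reducibility and criticality. Their sequel [15], the closest earlier work, gives limit theorems in this regime for positively regular, nonsingular Markov processes.

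Dean [4] obtained functional limit theorems for continuous-time Markov processes with a growing initial population. He allows reducibility, but assumes fourth moments and, for long times, a positive leading eigenvalue. For non-Markov models, the functional central limit theorems of Fan, Hamza, Jagers and Klebaner [6] and of Dramé and Pardoux [5] describe bounded time intervals.

To state the problem precisely, let $\mathbf Z(t)=(Z_1(t),\dots,Z_d(t))$ count the cells alive at time $t$ in the clone of one newborn cell of type 1. Put
$$\mathbf m(t)=\mathbb E\mathbf Z(t),\qquad U(t)=\sum_iZ_i(t),\qquad M(t)=\mathbb EU(t),\qquad \mathbf p(t)=\mathbf m(t)/M(t).$$
Let $\mathbf Z(t;N)$ and $U(t;N)$ be the totals over $N$ independent clones, and let $\boldsymbol\Delta(t;N)=\mathbf Z(t;N)/U(t;N)$. The approximation of [14] is the normal law $\Phi_{t,N}$ with mean $\mathbf p(t)$ and covariance matrix $D(t)/(NM^2(t))$, where $D(t)=\operatorname{Cov}(\mathbf Z(t)-U(t)\mathbf p(t))$. We measure its error by
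$$\delta(t;N)=\sup_{A}\big|\mathbb P\{U(t;N)>0,\ \boldsymbol\Delta(t;N)\in A\}-\Phi_{t,N}(A)\big|,\tag{1}$$
where $A$ runs over the convex Borel subsets of $\mathbb R^d$. This distance is affine invariant. It therefore controls every linear combination of the frequencies on its own scale, even when these scales separate exponentially in $t$.

For the two classes of models named in the abstract, Theorem 1 bounds $\delta(t;N)$ in terms of $N/\Gamma(t)$, where $\Gamma$ depends only on the mean birth rate of type 1. Theorem 2, under the additional continuous-time conditions mentioned there, gives
$$\tfrac12(1-Q(t))^N\le\delta(t;N)\le C\lambda(NQ(t)),\qquad t\ge t_0.\tag{2}$$
Here $\lambda(r)\to0$ as $r\to\infty$, and $\lambda(r)=O(r^{-1/2})$ under third moments. So the range of validity is decided by the ancestor's class alone, whatever the criticality of the types that descend from it.

Section 2 gives the biological motivation. Section 3 contains the assumptions and preliminary estimates, including a quantitative form of [14, Theorem 1] for arbitrary branching processes. Section 4 contains the main theorems, Section 5 applications and examples, and Section 6 concluding remarks.

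## 2. Biological motivation

In blood, bone marrow and some suspension cultures one can measure the fractions of the cell types but not their numbers. For such data, [14] proposes a likelihood built from $\Phi_{t,N}$.

Models of differentiation are typically reducible, because mature cells do not revert to progenitors. They are also non-Markov, because cycle times are far from exponential. In addition, the progenitor pool may shrink while the mature population persists. A large $N$ then does not by itself justify the normal likelihood at late observation times, and one needs to know how $N$ must compare with $t$.

## 3. Basic notions and preliminary estimates

We use two known inequalities.

- *Berry–Esseen bound* (Bentkus [2]; in this form, Raič [13, Theorem 1.1]). If $X_j$ are independent centered vectors in $\mathbb R^k$ whose sum has identity covariance, then the law of the sum differs from the standard normal law by at most $(42k^{1/4}+16)\sum\mathbb E|X_j|^3$ on every convex Borel set.
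- *Burkholder–Rosenthal inequality* [3]. For martingale differences $\chi_j$ and an absolute constant $C$,
$$\mathbb E\Big|\sum\chi_j\Big|^3\le C\,\mathbb E\Big(\sum\mathbb E[\chi_j^2\mid\mathcal F_{j-1}]\Big)^{3/2}+C\sum\mathbb E|\chi_j|^3 .$$

For $x\ge0$ put $\psi_r(x)=x^2\min(1,x/\sqrt r)$. This function is increasing, and $\psi_r(bx)\le b^3\psi_r(x)$ for $b\ge1$. When $\ell\cdot\mathbf Z(t)$ has positive variance, let $X_\ell$ be its standardization. Set $\Lambda(t;N)=\sup_\ell\mathbb E\psi_N(|X_\ell|)$.

**Proposition 1.** *For any process with independent, identically distributed clones, $\mathbb EU^2(t)<\infty$ and $M(t)>0$,*
$$\delta(t;N)\le C_d\big(\Lambda(t;N)+\varepsilon\big),\qquad \varepsilon^2=\frac{\operatorname{Var}U(t)}{NM^2(t)},\tag{3}$$
*where $C_d$ depends only on $d$.*

*Proof.* We omit $t$ and may assume that $\mathbf Z$ is not constant and $\varepsilon\le1$. Write $\mathbf Z=\mathbf m+B\zeta$, where $B$ is injective and $\zeta$ is centered with identity covariance. Each coordinate of $\zeta$ is some $X_\ell$, so $\Lambda':=\mathbb E\psi_N(|\zeta|)\le d^{5/2}\Lambda$. We may assume $\Lambda'\le1/4$.

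The usual truncation $\zeta'=\zeta\mathbf 1\{|\zeta|\le\sqrt N\}$ satisfies
$$N\mathbb P\{\zeta'\ne\zeta\}\le\Lambda',\quad \sqrt N|\mathbb E\zeta'|\le\Lambda',\quad\|\operatorname{Cov}\zeta'-I\|\le2\Lambda',\quad \mathbb E|\zeta'-\mathbb E\zeta'|^3\le8\sqrt N\Lambda'.$$
By Pinsker's inequality, the normal law with mean $\sqrt N\mathbb E\zeta'$ and covariance $\operatorname{Cov}\zeta'$ is within $C_d\Lambda'$ of the standard one in total variation. Apply the Berry–Esseen bound to copies of $\zeta'$. It shows that, on convex sets, the law of $\mathbf Z(t;N)$ is within $C_d\Lambda$ of the law of a normal vector $\mathbf Y$ with the same mean and covariance.

If $A$ is convex, so is the cone $\{\mathbf z:\sum z_i>0,\ \mathbf z/\sum z_i\in A\}$. We may therefore replace $\mathbf Z(t;N)$ by $\mathbf Y$ in (1). Write
$$\sum Y_i=NM(1+\eta),\qquad \mathbf Y-\mathbf p\sum Y_i=NM\,B'y,$$
where $y$ is standard normal in $\mathbb R^k$, $k=\operatorname{rank}D$, and $\mathbf p+B'y$ has law $\Phi_{t,N}$. Then $\mathbf Y/\sum Y_i=\mathbf p+B'w$ with $w=y/(1+\eta)$. Also $\eta=b\cdot y+\eta_0$, where $\eta_0$ is independent of $y$ and $|b|^2+\mathbb E\eta_0^2=\varepsilon^2$.

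Condition on $\eta_0$ with $|\eta_0|\le1/4$, and let $f$ be the standard normal density. On the set $|b\cdot w|\le1/4$, the law of $w$ restricted to $\{1+\eta>0\}$ has density
$$\frac{\gamma^{k+1}}{1+\eta_0}f(\gamma w),\qquad\gamma=\frac{1+\eta_0}{1-b\cdot w}\in\Big[\frac35,\frac53\Big].$$
By the mean value theorem, this differs from $f(w)$ by at most $C_d(|\eta_0|+\varepsilon|w|)(1+|w|^2)e^{-|w|^2/6}$. The events $|\eta_0|>1/4$ and $|b\cdot y|>1/4$ each have probability at most $16\varepsilon^2$. Hence, for every Borel set $E$,
$$\mathbb P\{1+\eta>0,\ w\in E\}\ge\mathbb P\{y\in E\}-C_d\varepsilon.$$
Passing to complements gives the opposite estimate. □

For fixed $t$ we have $\Lambda\le\mathbb E\psi_N(|\zeta|)\to0$, so (3) contains [14, Theorem 1]. The main task is to control (3) as $t$ grows.

**The models.** A cell of type $i$ lives for a time $L_i$ with distribution function $G_i=1-\bar G_i$. It is then replaced by an offspring vector $\xi_i=(\xi_{ij})_j$, independent of $L_i$. Different cells evolve independently. Put $\mu_{ij}=\mathbb E\xi_{ij}$. From now on we assume:

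**(A)** $\mathbb E|\xi_i|^2<\infty$ for all $i$. For every $i$, including $i=1$, there is $n\ge1$ with $(\mu^n)_{1i}>0$. One of the following cases holds.

- *Case I.* $L_i\equiv1$ for all $i$, and $t$ is an integer.
- *Case II.* Every $L_i$ has a bounded density $g_i$ that is nonincreasing on some half-line $[a,\infty)$.

In Case II we take $a$ to be an integer with $G_i(a)>0$ for all $i$. This case includes exponential, lognormal, inverse Gaussian, uniform and Pareto life-spans, gamma and Weibull life-spans of shape at least 1, and their shifts.

Let $\mathcal S$ be the communicating class of type 1, and $\rho>0$ the Perron root of $(\mu_{ij})_{i,j\in\mathcal S}$. Every ancestor of a cell with type in $\mathcal S$ also has its type in $\mathcal S$.

Put $K_{ij}(du)=\mu_{ij}G_i(du)$ and $H=\sum_{n\ge0}K^{*n}$. Then $H_{ij}(I)$ is the mean number of type-$j$ births during $I$ in a clone founded by type $i$, the founder included. It is finite for bounded $I$. Define
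$$\Gamma(t)=\sum_{0\le n\le t}\frac1{H_{11}([n,n+1))}.\tag{4}$$
Here and below, terms with zero denominator are omitted. The constants $c,C>0$ depend on the model, but not on $t$, $N$ or $\ell$. The symbol $\asymp$ means that a ratio lies between two such constants.

We first show that birth rates cannot change abruptly.

**Proposition 2.** *In Case II, $H_{1k}$ has a density $b_k$ on $(0,\infty)$. There is $x_0>0$ such that, for every $h$ and all $x,x'\ge x_0$ outside a null set with $|x-x'|\le h$,*
$$0<b_1(x)\le Cb_k(x),\qquad b_k(x)\le C_hb_k(x').\tag{5}$$

*Proof.* The density is
$$b_j(x)=\sum_l\mu_{lj}\int_{[0,x]}g_l(x-y)\,H_{1l}(dy),$$
which is locally bounded. Write $j\preceq k$ if $j=k$ or $k$ is accessible from $j$, and put $f=\sum_{j\preceq k}b_j$.

Let $a<s\le x$. For $y\le s-a$ we have $g_l(x-y)\le g_l(s-y)$, and for the remaining $y$ we use the boundedness of $g_l$. This gives $f(x)\le f(s)+C\int_{s-a}^xf$. Apply Gronwall's lemma and average over $s\in[n-1,n]$, where $n\ge a+2$. We obtain
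$$f(x)\le C_hJ_n\quad\text{for }n\le x\le n+h,\qquad J_n:=\int_{n-a-1}^nf.\tag{6}$$

For a lower bound, let $\nu\ne0$ be the convolution of the kernels $K$ along a closed walk from 1 to 1 with at least two steps. It has a continuous density, positive on some interval $(u_1,u_2)$. So $\nu^{*r}$ has a continuous density, positive on $(ru_1,ru_2)$, and these intervals cover a half-line.

For $j\preceq k$ let $\nu_j\neq0$ be the convolution along a walk from $j$ to $k$, possibly the empty walk. Expanding $H$ as a sum over walks gives $\nu^{*r}*H_{1j}*\nu_j\le H_{1k}$ for each $r$. There is $h_1>0$ such that, for every $h>h_1$, a finite sum of the measures $\nu^{*r}*\nu_j$ has density bounded below on $[h_1,h]$. Consequently
$$b_k(x)\ge c_hH_{1j}([x-h,x-h_1])\quad\text{for a.e. }x.\tag{7}$$

By (6) and (7), $c_hJ_n\le b_k(x)\le f(x)\le C_hJ_n$ for a.e. $x\in[n+h_1,n+h]$. Since $b_1\le f$, both comparisons in (5) follow with $x_0=h_1+a+2$. Positivity follows from (7) and the atom of $H_{11}$ at 0. □

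Let $T_{k,n}$ be the number of type-$k$ cells born during $[n,n+1)$ in one clone. In Case I put $\beta_{k,n}=m_k(n)$ and $t_0=1$. In Case II fix an integer $n_1\ge x_0+a+1$, and put $\beta_{k,n}=\mathbb ET_{k,\max(n,n_1)}$ and $t_0=n_1+a+1$. In Case II, (5) gives
$$H_{1k}([n-h,n+h])\le C_h\beta_{k,n},\qquad b_k(x)\ge c_h\beta_{k,n}\ \text{ for a.e. }x\ge x_0\text{ with }|x-n|\le h.\tag{8}$$

We also need a martingale indexed by cells. This is a standard device; see Asmussen and Keiding [1] and Iksanov, Kolesko and Meiners [10].

Let cell $u$ have type $i(u)$, birth time $\tau_u$, death time $x_u$ and offspring $\xi_u$. Sums over $u$ run over the cells born by time $t$. Let $Y=\sum_uy_u$, where $y_u$ is a bounded function of $(i(u),\tau_u,x_u)$. For $s\le t$, let $\varphi_i(s)$ be the mean of this sum over a family founded at time $s$ by a cell of type $i$, and put $\varphi=(\varphi_i)_i$. Telescoping gives
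$$Y-\mathbb EY=\sum_u\chi_u,\qquad\chi_u=y_u+\mathbf 1\{x_u\le t\}\,\xi_u\cdot\varphi(x_u)-\varphi_{i(u)}(\tau_u).\tag{9}$$
List the Ulam–Harris labels so that each comes after its ancestors, and reveal the lives of the cells in this order. Then the $\chi_u$ are martingale differences. Their conditional variances are bounded and the mean number of terms is finite, so the sum converges in $L^2$.

**Proposition 3.** *Under (A):*

(i) $\sum_k\sum_{n\le t}1/\beta_{k,n}\le C\Gamma(t)$ *for $t\ge0$;*

(ii) $\mathbb ET_{i,n}^2\le C\Gamma(n)\beta_{i,n}^2$ *for $n\ge0$;*

(iii) $M(t)>0$ *and* $\mathbb EU^2(t)\le C\Gamma(t)M^2(t)$ *for $t\ge t_0$.*

*Proof.* (i) In Case II this follows from (5) and $\Gamma(t)\ge\Gamma(0)>0$.

In Case I let $q$ be the period of $\mathcal S$. Then $(\mu^n)_{11}\asymp\rho^n$ for large multiples $n$ of $q$, and $(\mu^n)_{11}=0$ when $q\nmid n$. Hence $\Gamma(t)\asymp\sum_{n\le t}\rho^{-n}$.

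Suppose $m_k(n)>0$, and take a walk of length $n$ from 1 to $k$. Whenever a pair (type, step number modulo $q$) repeats, delete the segment in between. This leaves a walk of length $n'<dq$ with $n'\equiv n\pmod q$. For large $n$ it follows that
$$m_k(n)\ge(\mu^{n-n'})_{11}(\mu^{n'})_{1k}\ge c\rho^n.\tag{10}$$
After decreasing $c$, we have $m_k(n)\ge c\rho^n$ whenever $m_k(n)>0$. This proves (i).

(ii) Use (9) with $Y=T_{i,n}$ and $t=n+1$, so that $\varphi_k(s)=H_{ki}([n-s,n+1-s))$. We claim that
$$\beta_{k,j}\,\varphi_k(s)\le C\beta_{i,n}\qquad\text{for } s\in[j,j+1),\ j\le n.\tag{11}$$
In Case I only $s=j$ is needed, and the claim is $m_k(j)(\mu^{n-j})_{ki}\le m_i(n)$.

In Case II let $I$ be the unit interval that defines $\beta_{k,j}$. Consider the type-$k$ cells born in $I$ that have no proper ancestor of type $k$ born in $I$. Their mean number is at least $\beta_{k,j}/H_{kk}([0,1])$, and their families are disjoint. Therefore
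$$\beta_{k,j}\,\varphi_k(s)\le H_{kk}([0,1])\,H_{1i}\big(I+[n-s,n+1-s)\big).$$
The last set lies in $[n-1,n+n_1+2]$, so (8) gives (11).

Since $\xi_{lk}=0$ a.s. when $\mu_{lk}=0$, we have $\mathbb E(\xi_l\cdot\mathbf z)^2\le C\sum_k\mu_{lk}z_k^2$ for all $\mathbf z$. Hence, by (9) and (11),
$$\operatorname{Var}T_{i,n}\le2\,\mathbb ET_{i,n}+C\sum_k\int_{[0,n+1)}\varphi_k^2\,dH_{1k}\le C\beta_{i,n}+C\beta_{i,n}^2\sum_{k}\sum_{j\le n}\frac1{\beta_{k,j}}.$$
Now (ii) follows from (i) and $\mathbb ET_{i,n}\le C\beta_{i,n}$.

(iii) In Case I, $M(t)>0$ because $\rho>0$. The bound follows from (ii) and Minkowski's inequality.

In Case II, $M(t)=\sum_i\int_{[0,t]}\bar G_i(t-x)H_{1i}(dx)$. If $n\le t-n_1-2$, then by (8)
$$\beta_{i,n}\bar G_i(t-n-1)\le C\int_{n+n_1+1}^{n+n_1+2}\bar G_i(t-x)b_i(x)\,dx.$$
For each of the boundedly many other $n\le t$,
$$\beta_{i,n}\le C\int_{t-1}^t\bar G_i(t-x)b_i(x)\,dx\le CM(t).$$
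Thus $\sum_{i}\sum_{n\le t}\beta_{i,n}\bar G_i(t-n-1)\le CM(t)$. The last display and (i) also give $M(t)\ge c/\Gamma(t)$.

Finally, $U(t)-\sum_u\bar G_{i(u)}(t-\tau_u)$ is a sum of martingale differences with variance at most $M(t)$. Hence
$$\|U(t)\|_2\le\sqrt{M(t)}+\sum_i\sum_{n\le t}\bar G_i(t-n-1)\|T_{i,n}\|_2\le C\sqrt{\Gamma(t)}\,M(t).\qquad\square$$

Now fix $\ell\in\mathbb R^d$ and $t\ge t_0$, and apply (9) to $Y=\ell\cdot\mathbf Z(t)$. Define
$$\Psi_i(x)=\begin{cases}\xi_i\cdot\varphi(x),&x\le t,\\ \ell_i,&x>t,\end{cases}\qquad e_i(x,z)=\mathbb E(\Psi_i(x)-z)^2.$$
Then $\varphi_i(s)=\mathbb E\Psi_i(s+L_i)$. Put $v_i(s)=\operatorname{Var}\Psi_i(s+L_i)$. These formulas extend $\varphi_i$ and $v_i$ to all $s\geq0$, with $\varphi_i(s)=\ell_i$ and $v_i(s)=0$ for $s\ge t$. The predictable variation of the martingale (9) is $\Theta=\sum_uv_{i(u)}(\tau_u)$, and
$$V:=\operatorname{Var}(\ell\cdot\mathbf Z(t))=\mathbb E\Theta=\sum_i\int v_i\,dH_{1i}.\tag{12}$$

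The next estimate is the central one. It compares everything with $V$ itself, so the order of magnitude of $V$ never has to be determined.

**Proposition 4.** *Under (A), uniformly in $\ell$ and $t\ge t_0$:*

(i) $\mathbb E\Theta^2\le C\Gamma(t)V^2$;

(ii) *almost surely, $e_{i(u)}\big(x_u,\varphi_{i(u)}(\tau_u)\big)\le C\Gamma(t)V$ for every cell $u$ born by time $t$.*

*Proof.* Put $w_{i,n}=v_i(n)$ in Case I. In Case II put
$$w_{i,n}=\sup_{n\le s\le n+1}\big[v_i(s)+(\varphi_i(s)-\varphi_i(n))^2\big].$$
We shall prove that
$$\sum_i\sum_{n\le t}\beta_{i,n}w_{i,n}\le CV.\tag{13}$$
Since $\Theta\le\sum w_{i,n}T_{i,n}$, assertion (i) then follows from Minkowski's inequality and Proposition 3(ii).

In Case I, (13) is (12). Assertion (ii) follows from $e_i(n+1,\varphi_i(n))=v_i(n)\le V/\beta_{i,n}$ and Proposition 3(i).

In Case II we use two elementary relations:
$$v_i(s)+(\varphi_i(s)-z)^2=\int g_i(x-s)\,e_i(x,z)\,dx,\tag{14}$$
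$$e_i(x,z)\le2e_i(x',z')+C|\varphi(x)-\varphi(x')|^2+C(z-z')^2,\qquad x,x'\le t.\tag{15}$$

*Step 1: the terms of (13) with $n\ge n_1$.* Translation is continuous in $L^1$. So there is $h_0>0$ such that the function $x\mapsto\min(g_i(x-y),g_i(x-y'))$ has integral at least $1/2$ whenever $|y-y'|\le h_0$. Integrate the inequality
$$(\varphi_i(y)-\varphi_i(y'))^2\le2e_i(x,\varphi_i(y))+2e_i(x,\varphi_i(y'))$$
against this function. By (14), for $|y-y'|\le h_0$,
$$(\varphi_i(y)-\varphi_i(y'))^2\le4\big(v_i(y)+v_i(y')\big).$$

Cut $I_n=[n-a-1,n+a+2]$ into a fixed number of equal intervals of length at most $h_0/2$. In each one choose a point at which $v_i$ does not exceed its average over that interval. Let $z$ be the value of $\varphi_i$ at the first of these points. Chaining the last inequality through the chosen points gives
$$\int_{I_n}(\varphi_i-z)^2\le C\int_{I_n}v_i.$$

Next, $g_i(u)\le C\int_{u-a-1}^{u+a+1}g_i$ for all $u$. For $u\ge a+1$ this follows from monotonicity. For $0\le u<a+1$ it follows from boundedness and $G_i(a)>0$. Inserting this in (14), we get, for $s\in[n,n+1]$,
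$$v_i(s)+(\varphi_i(s)-z)^2\le C\int_{I_n}\big[v_i+(\varphi_i-z)^2\big]\le C\int_{I_n}v_i.$$
Thus $w_{i,n}\le C\int_{I_n}v_i$, and (8) gives $\beta_{i,n}w_{i,n}\le C\int_{I_n}v_ib_i$. The intervals $I_n$ have bounded overlap, so by (12) the sum over $n\ge n_1$ is at most $CV$.

*Step 2: the terms with $n<n_1$.* Step 1 gives $v_i(n_1)\le CV$, and $|\varphi(x')-\varphi(n_1)|^2\le CV$ for $x'\in[n_1,n_1+a]$. Take $z=z'=\varphi_i(n_1)$ in (15) and integrate over these $x'$ against $g_i(x'-n_1)$. This yields
$$e_i(x,\varphi_i(n_1))\le CV+C|\varphi(x)-\varphi(n_1)|^2,\qquad x\le t.$$

For $s\le n_1$ put $F(s)=\sum_i[v_i(s)+(\varphi_i(s)-\varphi_i(n_1))^2]$, and express $F(s)$ by (14). On $x\ge n_1+a$ we have $g_i(x-s)\le g_i(x-n_1)$, so this range contributes at most $\sum_iv_i(n_1)$. On $s\le x<n_1+a$ we use the preceding display. Altogether,
$$F(s)\le CV+C\int_s^{n_1}F(x)\,dx.$$
The function $F$ is bounded, so Gronwall's lemma gives $F\le CV$ on $[0,n_1]$. This completes the proof of (13).

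*Step 3: assertion (ii).* Let $\omega=\sup_{s\le t}|\varphi(s)-\ell|$, and recall that $\varphi(t)=\ell$. By the Cauchy–Schwarz inequality, (13) and Proposition 3(i),
$$\omega^2\le C\Big(\sum_i\sum_{n\le t}\sqrt{w_{i,n}}\Big)^2\le C\Gamma(t)V.$$
The same estimate gives $v_i(s)\le C\Gamma(t)V$ for all $s\le t$.

If $x>t$, then $e_i(x,\varphi_i(s))\le\omega^2$. If $x\le t$, use (15) with $z'=\varphi_i(t-a)$, and integrate over $x'\in[t-a,t]$ against $g_i(x'-t+a)$. We obtain
$$G_i(a)\,e_i(x,\varphi_i(s))\le2v_i(t-a)+C\omega^2\le C\Gamma(t)V.\qquad\square$$

## 4. Normal approximation of the relative frequencies over long times

Put
$$\lambda(r)=\max_i\mathbb E\,\psi_r(1+|\xi_i|).$$
Then $\lambda(r)\ge\min(1,r^{-1/2})$, and $\lambda(r)\to0$ as $r\to\infty$ by dominated convergence. Also $\lambda$ is nonincreasing, and $\lambda(cr)\le c^{-1/2}\lambda(r)$ for $c\le1$.

**Theorem 1.** *Assume (A). Then for all $N\ge1$ and $t\ge t_0$,*
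$$\delta(t;N)\le C\lambda\big(N/\Gamma(t)\big).\tag{16}$$

*Proof.* Write $\Gamma=\Gamma(t)$ and $r=N/\Gamma$. We may assume $r\ge1$. By Proposition 3(iii), the quantity $\varepsilon$ in (3) is at most $Cr^{-1/2}\le C\lambda(r)$. It remains to bound $\mathbb E\psi_N(|X_\ell|)$. Scale $\ell$ so that $V=1$; then $X_\ell=\sum_u\chi_u$.

Write $\xi_i-\mathbb E\xi_i=B_i\theta_i$, where $B_i$ is injective and $\theta_i$ is centered with identity covariance, possibly of dimension zero. Then $|\theta_i|\le C(1+|\xi_i|)$, so
$$\mathbb E\big[|\theta_i|^2;|\theta_i|>\sqrt r\big]+r^{-1/2}\,\mathbb E\big[|\theta_i|^3;|\theta_i|\le\sqrt r\big]\le C\lambda(r).$$

Consider a cell $u$ of type $i$, born at $s$ and dying at $x$. Its increment has the form
$$\chi_u=\kappa+\theta\cdot\sigma,\qquad\sigma=\mathbf 1\{x\le t\}B_i^T\varphi(x).$$
Given the past, $\kappa$ and $\sigma$ are functions of the life-span, and $\theta$ is an independent copy of $\theta_i$. Write $\mathbb E_u$ for expectation given the past. Then $\mathbb E_u\kappa=0$ and $\mathbb E_u(\kappa^2+|\sigma|^2)=v_i(s)$. By Proposition 4(ii),
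$$\kappa^2+|\sigma|^2=e_i(x,\varphi_i(s))\le C\Gamma.$$

Let $\theta'$ be $\theta\mathbf 1\{|\theta|\le\sqrt r\}$ minus its mean. Put $\chi_u'=\kappa+\theta'\cdot\sigma$ and $\chi_u''=\chi_u-\chi_u'$. Both are martingale differences, and the preceding estimates give
$$\mathbb E_u(\chi_u')^2\le v_i(s),\qquad\mathbb E_u|\chi_u'|^3\le C\sqrt{\Gamma r}\,\lambda(r)\,v_i(s),\qquad\mathbb E_u(\chi_u'')^2\le C\lambda(r)\,v_i(s).$$

Let $X'=\sum\chi'_u$ and $X''=\sum\chi_u''$. Since $\mathbb E\Theta=1$, we have $\mathbb E(X'')^2\le C\lambda(r)$. By Proposition 4(i),
$$\mathbb E\Theta^{3/2}\le(\mathbb E\Theta\;\mathbb E\Theta^2)^{1/2}\le C\sqrt\Gamma.$$
The Burkholder–Rosenthal inequality now yields
$$\mathbb E|X'|^3\le C\sqrt\Gamma+C\sqrt{\Gamma r}\,\lambda(r)\le C\sqrt N\lambda(r).$$
Therefore
$$\mathbb E\psi_N(|X_\ell|)\le8N^{-1/2}\mathbb E|X'|^3+8\,\mathbb E(X'')^2\le C\lambda(r)$$
uniformly in $\ell$. Proposition 1 completes the proof. □

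Let $Q(t)$ be the probability that a clone contains a living cell with type in $\mathcal S$ at time $t$. Call $\mathcal S$ *singular* if every cell with type in $\mathcal S$ has almost surely exactly one child with type in $\mathcal S$.

In Case I put $\alpha=\log\rho$. In Case II we use the following Malthusian condition, which holds automatically when $\rho>1$.

**(M)** There is a real $\alpha$ such that $\int(1+u)e^{-\alpha u}G_i(du)<\infty$ for $i\in\mathcal S$, and the matrix $\big(\int e^{-\alpha u}K_{ij}(du)\big)_{i,j\in\mathcal S}$ has Perron root 1. If $\alpha=0$, then $\mathcal S$ is nonsingular and $\mathbb EL_i^2<\infty$ for $i\in\mathcal S$.

**Theorem 2.** *Assume (A), and in Case II also (M). After enlarging $t_0$ if necessary, the following hold for $t\ge t_0$.*

(i) *We have*
$$Q(t)\asymp\begin{cases}1,&\alpha>0\text{ or }\mathcal S\text{ singular},\\ 1/t,&\alpha=0\text{ and }\mathcal S\text{ nonsingular},\\ e^{\alpha t},&\alpha<0.\end{cases}$$

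(ii) *For all $N\ge1$,*
$$\tfrac12(1-Q(t))^N\le\delta(t;N)\le C\lambda(NQ(t)).$$

(iii) *Let $N\to\infty$, with $t=t(N)\ge t_0$ arbitrary. Then $\delta(t;N)\to0$ if and only if $NQ(t)\to\infty$.*

The orders in (i) are classical; see [9] and, for critical age-dependent processes, Goldstein [8]. We include a short proof under our assumptions.

*Proof.* (i) If $\mathcal S$ is singular, then $Q\equiv1$. Suppose it is not.

Let $\pi$ be a positive right Perron eigenvector of the matrix in (M), which also makes sense in Case I. The kernel $e^{-\alpha u}K_{ij}(du)\pi_j/\pi_i$ defines an irreducible Markov renewal process on $\mathcal S$ with finite mean holding times. Its renewal measure is $e^{-\alpha x}H_{1i}(dx)\pi_i/\pi_1$. Hence $H_{1i}([n,n+1))\le Ce^{\alpha n}$ for $i\in\mathcal S$. In Case II, Blackwell's theorem gives the matching lower bound for large $n$. Together with the computation in Proposition 3(i), this shows that in both cases
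$$\Gamma(t)\asymp\sum_{n\le t}e^{-\alpha n}.$$
It therefore suffices to prove that $Q\asymp1/\Gamma$.

The cells with types in $\mathcal S$ form a process that satisfies (A) with the same $\Gamma$. Apply Proposition 3(iii) to this process. The Cauchy–Schwarz inequality then gives $Q(t)\ge c/\Gamma(t)$.

The upper bound is trivial for $\alpha>0$. For $\alpha<0$,
$$Q(t)\le\sum_{i\in\mathcal S}m_i(t)\le C\sum_{i\in\mathcal S}\sum_{n\le t}e^{\alpha n}\bar G_i(t-n-1)\le Ce^{\alpha t},$$
because $\int_0^\infty e^{-\alpha u}\bar G_i(u)\,du<\infty$.

Let $\alpha=0$. For $i\in\mathcal S$, let $q_i(n)$ be the probability that generation $n$ of a clone founded by type $i$ contains a type in $\mathcal S$. These probabilities decrease in $n$, so irreducibility gives $q_i(n)\asymp q_j(n)$.

Some type in $\mathcal S$ has at least two children in $\mathcal S$ with positive probability. Otherwise the mean matrix on $\mathcal S$ would be irreducible and substochastic with Perron root 1, hence stochastic, and $\mathcal S$ would be singular. For this type, the union bound $q_i(n+1)\le\sum_{j\in\mathcal S}\mu_{ij}q_j(n)$ improves by $c\min_jq_j^2(n)$. Let $\bar q(n)$ be the average of the $q_i(n)$ weighted by the left Perron eigenvector. Then $\bar q(n+1)\le\bar q(n)-c\bar q^2(n)$, so $q_1(n)\le C/n$. This settles Case I.

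In Case II take $n=\lfloor t/(2\max_{i\in\mathcal S}\mathbb EL_i)\rfloor$, and let $S_n$ be the $n$th jump time of the Markov renewal process. Consider the cells with types in $\mathcal S$ that are alive at $t$ and belong to generations below $n$. Their mean number is at most
$$C\sum_{j<n}\mathbb P\{S_j\le t<S_{j+1}\}=C\,\mathbb P\{S_n>t\}\le C/t.$$
The last step is Chebyshev's inequality, applied conditionally on the sequence of states. Thus $Q(t)\le q_1(n)+C/t\le C/t$.

(ii) The hyperplane $A_0=\{\mathbf x:\sum_{i\in\mathcal S}x_i=0\}$ does not contain $\mathbf p(t)$, so $\Phi_{t,N}(A_0)=0$. Taking $A=\mathbb R^d$ and $A=A_0$ in (1) gives
$$(1-Q(t))^N=\mathbb P\{U(t;N)=0\}+\mathbb P\{U(t;N)>0,\ \boldsymbol\Delta(t;N)\in A_0\}\le2\delta(t;N).$$
For nonsingular $\mathcal S$, the upper bound follows from (16) and $Q\asymp1/\Gamma$.

It remains to treat singular $\mathcal S$ in Case I, where we must prove (16) with $\Gamma$ replaced by 1. In Case I, $\Gamma$ entered the proof only through the bound $1/\beta_{i,n}\le C\Gamma(n)$ and Proposition 3(ii). Now $\rho=1$, so (10) gives $m_i(n)\ge c$ whenever $m_i(n)>0$. It is therefore enough to show that $\mathbb EZ_i(n)(Z_i(n)-1)\le Cm_i^2(n)$.

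Counting pairs of cells by their last common ancestor, this factorial moment equals
$$\sum_{s=1}^n\sum_{k,j,l}m_k(s-1)\,\mathbb E\big[\xi_{kj}(\xi_{kl}-\mathbf 1\{j=l\})\big]\,(\mu^{n-s})_{ji}(\mu^{n-s})_{li}.$$
The expectation is symmetric in $j,l$ and is at most $C\mu_{kj}$. It vanishes if $\mu_{kl}=0$, and also if both $j$ and $l$ lie in $\mathcal S$. So the sum is at most
$$Cm_i(n)\sum_{s=1}^n\ \sum_{l\notin\mathcal S:\ m_l(s)>0}(\mu^{n-s})_{li}.\tag{17}$$

Call a cell *recent* if its type is outside $\mathcal S$ but one of its $h$ nearest ancestors has its type in $\mathcal S$. Fix $h$ large. For each pair $(s,l)$ in (17), the mean number of recent type-$l$ cells in generation $s$ is at least $c$. Indeed, for $s\le h$ all these cells are recent, and for $s>h$ all the cells counted in the lower bound (10) are recent. A line of descent contains at most $h$ recent cells. Hence the double sum in (17) is at most $hm_i(n)/c$, as required.

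(iii) Sufficiency follows from the upper bound in (ii). If $NQ(t)$ is bounded along a subsequence, then $(1-Q(t))^N$ is eventually bounded away from zero along it. By (ii), so is $\delta(t;N)$. □

**Corollary 1.** *Suppose that $\mathbb E|\xi_i|^{2+\gamma}<\infty$ for all $i$ and some $\gamma\in(0,1]$, and let $t\ge t_0$. Under (A), $\delta(t;N)\le C(\Gamma(t)/N)^{\gamma/2}$. Under the assumptions of Theorem 2, $\delta(t;N)\le C(NQ(t))^{-\gamma/2}$.*

This follows from $\min(1,y)\le y^\gamma$.

**Corollary 2.** *Assume (A) and $\rho>1$. Then $\sup_{t\ge t_0}\delta(t;N)\to0$ as $N\to\infty$. If the offspring have finite third moments, this supremum is $O(N^{-1/2})$.*

## 5. Statistical applications and examples

Consider the serial sacrifice design of [14], in which independent cultures with $N_1,\dots,N_n$ ancestors are examined at times $t_1,\dots,t_n\ge t_0$. Write $\boldsymbol\Delta_j=\boldsymbol\Delta(t_j;N_j)$, and let $D^+$ denote the Moore–Penrose inverse. A fully specified model can be tested with the statistic
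$$\sum_{j=1}^nN_jM^2(t_j)\,(\boldsymbol\Delta_j-\mathbf p(t_j))^TD^+(t_j)\,(\boldsymbol\Delta_j-\mathbf p(t_j)),$$
which we set to $+\infty$ if some culture is extinct.

The sublevel sets of each quadratic form are convex, and the Kolmogorov distance is subadditive under convolution. So, under the assumptions of Theorem 2, the distribution function of this statistic is within $C\sum_j\lambda(N_jQ(t_j))$ of the $\chi^2$ distribution function with $\sum_j\operatorname{rank}D(t_j)$ degrees of freedom. The effective sample size of culture $j$ is thus $N_jQ(t_j)$.

**Example 1.** In the oligodendrocyte model of [14, Example 2], a progenitor dies, divides in two, or becomes a nondividing mature cell. Let these events have probabilities $q_0,q_1,q_2$, with $q_1,q_2>0$. Let the progenitor's life-span be gamma with shape $k\ge1$ and rate $\nu$. The mature cell may have any life-span allowed in Case II.

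Then $\mathcal S=\{1\}$, and (M) holds with $\alpha=\nu((2q_1)^{1/k}-1)$. For $t\ge t_0$ and $N\to\infty$, Theorem 2 gives the following.

| Division probability | $\delta(t;N)\to0$ exactly when | Error bound |
|---|---|---|
| $q_1>1/2$ | always | $CN^{-1/2}$ |
| $q_1=1/2$ | $t=o(N)$ | $C(t/N)^{1/2}$ |
| $q_1<1/2$ | $Ne^{\alpha t}\to\infty$ | $C(Ne^{\alpha t})^{-1/2}$ |

**Example 2.** This example shows that the order $(NQ)^{-1/2}$ cannot be improved in general. Take Case I with $d=2$ and $0<\rho<2$. A type-1 cell has two children of type 1 with probability $\rho/2$, and two children of type 2 otherwise. A type-2 cell always has two children of type 2. Then $U(t;N)=N2^t$. So $\delta(t;N)$ is the distance, over intervals, between the law of $Z_1(t;N)$ and the normal law with the same mean and variance.

If $\rho<1$, this integer-valued variable has variance of order $NQ(t)$. When $NQ(t)\ge1$, Chebyshev's inequality produces an atom of mass at least $c(NQ(t))^{-1/2}$, and $\delta(t;N)$ is at least this mass. If $\rho>1$, the same argument at a fixed time gives $\sup_{t\ge t_0}\delta(t;N)\ge cN^{-1/2}$.

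If $\rho=1$, the classical moment formulas give $\mathbb EZ_1^k(t)\asymp t^{k-1}$ for $1\le k\le4$. For large $t$, the standardization $X$ of $Z_1(t)$ therefore satisfies $\mathbb EX^3\asymp\sqrt t$ and $\mathbb EX^4\le Ct$. Let $S$ be the standardization of $Z_1(t;N)$. When $t/N$ is small, expanding its characteristic function gives
$$\mathbb E\sin(yS)=-e^{-y^2/2}\,\frac{y^3\,\mathbb EX^3}{6\sqrt N}+O(t/N),\qquad1\le y\le2.$$
Let $f(x)$ be the average of $\sin(yx)$ against a smooth probability density supported in $[1,2]$. Then $f$ is odd and $f'$ is integrable, so $|\mathbb Ef(S)|\le\delta(t;N)\int|f'|$. Hence $\delta(t;N)\ge c\sqrt{t/N}$ when $t$ and $N/t$ are large.

## 6. Discussion and concluding remarks

Under the assumptions of Theorem 2, the types outside $\mathcal S$ influence $\mathbf p(t)$, $D(t)$ and the constants, but not the range in which the normal approximation is valid.

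Survival of the population is not sufficient for that validity. For two nonsingular critical types in discrete time, with the first producing the second, a clone survives with probability of order $t^{-1/2}$ (Foster and Ney [7]), whereas $Q(t)\asymp1/t$. In the range $\sqrt t\ll N\le t$ the population therefore survives with probability tending to 1, and yet the approximation fails.

Some restriction to $t\ge t_0$ is needed in Case II. If $\mathbf p(t)\ne(1,0,\dots,0)$ for small $t>0$, then $\delta(t;N)\to1$ as $t\downarrow0$ for every fixed $N$.

Several questions remain open here. When (M) fails in Case II, we have only the sufficient condition $N/\Gamma(t)\to\infty$. For Sevastyanov and Crump–Mode–Jagers processes, and for an ancestor whose type cannot recur, only Proposition 1 applies. Finally, our constants depend on the model, so near-critical families whose parameters vary with $N$ would need a separate analysis.
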